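# Degree constraints and slow mixing in Bayesian learning of Gaussian DAG models and their equivalence classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Chang proved rapid mixing of add-delete-swap samplers for Gaussian DAGs and equivalence classes under caps $d_{\rm in},d_{\rm out}$ on the node degrees. We prove three lower bounds that limit how far their conditions on the caps can be relaxed.

With a known ordering and true out-degree $\Delta$, their argument works for $d_{\rm out}>\Delta d_{\rm in}$. For all $\Delta,d_{\rm in}\ge2$ and $\Delta\le d_{\rm out}<\Delta d_{\rm in}$, we give a well-conditioned tree on which the mixing time is exponential in the sample size $n$, for large $n$.

With an unknown ordering, the caps cannot be chosen from the true degree $D$. If $d_{\rm in}\ge5$ and $d_{\rm out}\ge Dd_{\rm in}$, mixing is exponentially slow for large $n$ on every rooted tree that contains a certain subdivided comb, whatever the nonzero edge weights.

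Finally, consider $p$ variables, a single cap on the total degree between a constant and $c\log p$, a sample size at least a power of $p$, and a suitably large edge penalty. We construct a bounded-degree model on which their RW-GES sampler, started from the empty graph, finds only an arbitrarily small fraction of the true edges in $\exp(n^{1/4})$ steps.

*Keywords:* elimination trees; Markov equivalence; node degree constraints; random walk Metropolis–Hastings; slow mixing.

## 1 Introduction

### 1.1 Degree constraints in structure learning

A sampler for high-dimensional directed acyclic graph (DAG) models is usually confined to sparse graphs. Zhou and Chang [14] cap the in-degrees by $d_{\rm in}$ and the out-degrees by $d_{\rm out}$. Under eigenvalue, sparsity, prior and beta-min assumptions, which they label (A1)–(A5), they prove two rapid mixing theorems.

For a known ordering $\sigma$, their Theorem 7 requires an out-degree cap to satisfy $d_{\rm out}>d^*_\sigma d_{\rm in}$. Here $d^*_\sigma$ is the maximum degree of the minimal independence map (I-map) with ordering $\sigma$. For an unknown ordering, their Theorem 6 treats the equivalence class sampler RW-GES. It requires $d_{\rm in}\ge d^*$ and $d_{\rm out}>d^*d_{\rm in}$, where $d^*=\max_\sigma d^*_\sigma$. Their implementation uses one cap on the total degree.

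These conditions could be artifacts of the proof. The product $d^*_\sigma d_{\rm in}$ comes from a pigeonhole argument, and it suggests that raising one cap forces us to raise the other. The quantity $d^*$ can be far larger than the degree of the true DAG. One might also hope that a chain started from the empty graph is unaffected by caps well above the true degree. We show that all three difficulties are real.

### 1.2 Earlier work on restricted search spaces

The closest results are the small examples in [14]. Example 3 there is a five-node local mode with $d_{\rm in}=d_{\rm out}=2$. Example 4 gives slow mixing when the strong beta-min condition fails, with a barrier created by the edge penalty. Example 5 concerns a smaller neighborhood than that of RW-GES. Our traps exist for arbitrarily large caps, and their barriers come from the likelihood.

For variable selection, Yang, Wainwright and Jordan [13] showed that a size constraint can be necessary for rapid mixing. Chang and Zhou [3] note that the practical relevance of local modes near the boundary is unclear, since a sampler may never get there. Greenberg, Campbell and Craiu [7] bound the change in the posterior caused by restricting the search space. Bernstein and Tetali [2] prove slow mixing within a single equivalence class. Nazaret and Blei [10] observe empirically that greedy equivalence search can insert too many edges.

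### 1.3 Overview of the paper

Section 2 reduces mixing time lower bounds to the construction of traps. Section 3 locates the worst-case out-degree threshold for a known ordering, leaving one value of $d_{\rm out}$ undecided. Section 4 treats equivalence classes when the true DAG has a tree component. The bounds in these two sections hold for every reversible chain with add-delete-swap moves, including informed samplers. Section 5 follows RW-GES from the empty graph under a single cap. Section 6 discusses what remains open. Proofs are in Supplements A–D.

## 2 Traps for local samplers

### 2.1 A general setup

The data are $n$ independent draws from $N_p(0,\Sigma)$, and $G^*$ is the true DAG. We use the score of [14],
$$\psi(G)=\sum_j\psi_j(\mathrm{Pa}_j(G)),\qquad \psi_j(S)=-\tau|S|-\frac{\alpha n+\kappa}{2}\log \mathrm{RSS}_j(S).$$
Here $\mathrm{RSS}_j(S)$ is the residual sum of squares of variable $j$ regressed on $S$. The constant $\alpha\in(0,1]$ is fixed, $0\le\kappa\le n$, and $\tau\ge0$ is the edge penalty. Under (A3) of [14], $c_2\log p\le\tau\le(c_2+1)\log p$. The BIC score is also of this form. Markov equivalent DAGs have equal scores [14, Lemma 3].

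The posterior is proportional to $e^\psi$ on one of three spaces:

- $\mathcal G_p^\sigma(d_{\rm in},d_{\rm out})$, the DAGs with ordering $\sigma$ that obey both caps;
- $\mathcal C_p(d_{\rm in},d_{\rm out})$, the equivalence classes with at least one member that obeys both caps;
- $\mathcal C_p(d)$, the equivalence classes whose skeleton has maximum degree at most $d$.

In the first two cases put $d=d_{\rm in}+d_{\rm out}$. Throughout, $2\le d\le p-2$.

A *move* adds a parent to one node, deletes a parent, or swaps one parent for another. It must produce a DAG. A move from an equivalence class may be applied to any member. A *local chain* is an irreducible, aperiodic chain that is reversible for the posterior and changes state only by moves. RW-GES proposes a uniformly random neighboring class, rejects it if it lies outside the space, and otherwise applies the Metropolis–Hastings rule. We write $T_{\rm mix}$ for the worst-case time to reach total variation distance $1/4$.

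We use three known facts.

1. Two DAGs are equivalent if and only if they have the same skeleton and v-structures [12].
2. Equivalent DAGs are connected by reversals of *covered* edges, that is, edges $u\to w$ with $\mathrm{Pa}_w=\mathrm{Pa}_u\cup\{u\}$ [4]. Such a reversal preserves the class and exchanges two in-degrees, so the maximum in-degree is constant on a class.
3. The class reached by a move is determined by the current class, the modified node, and its old and new parent sets [14, Lemmas D1 and D2].

Put $M=2(d+1)2^d$. By the third fact, a state has at most $Mp^2$ neighbors, and at most $M$ of them insert an edge between a given pair of nodes.

### 2.2 Costly moves

Write $S+i$ and $S-i$ for adding and removing an element. Let $\rho_{ij|S}$ and $\hat\rho_{ij|S}$ be the population and sample partial correlations, and set
$$f(i,j\mid S)=-\frac{\alpha n+\kappa}{2}\log(1-\hat\rho_{ij|S}^2).$$
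Adding $i$ to the parent set $S$ of $j$ changes the score by $f(i,j\mid S)-\tau$. A swap from $S$ to $S'=S-u+z$ changes it by
$$f(z,j\mid S-u)-f(u,j\mid S-u)\;=\;f(z,j\mid S)-f(u,j\mid S').\tag{1}$$

**Lemma 1.** *There is a constant $C_0=C_0(\alpha)$ with the following property. Suppose $0<\lambda\le1$ and*
$$n\lambda^2\ge C_0(d\log p+\tau).\tag{2}$$
*Put $\Gamma=\alpha n\lambda^2/8$ and $\xi=24\sqrt{d\log p/n}$. Then $e^{\Gamma/2}\ge Mp^2$. With probability at least $1-2/p$, the following hold for all conditioning sets of size at most $d$.*

*(i) $|\hat\rho_{ij|S}-\rho_{ij|S}|\le\xi$, and $\mathrm{RSS}_j(S)/n$ is within a factor $1\pm\xi$ of $\mathrm{Var}(X_j\mid X_S)$.*

*(ii) If $|\rho_{ij|S}|\ge\lambda$, then $f(i,j\mid S)\ge\tau+\Gamma$. If also $|\rho_{i'j|S'}|\le|\rho_{ij|S}|/2$, then $f(i,j\mid S)\ge f(i',j\mid S')+\Gamma$.*

*(iii) If $|\rho_{ij|S}|\le\xi$, then $f(i,j\mid S)\le5000\,d\log p$.*

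*Proof.* See Supplement A.1.

We always work on the event of Lemma 1. A move is *costly* if it lowers the score by at least $\Gamma$. A *trap* is a nonempty set of states that can be left only by costly moves.

**Lemma 2.** *At each step, a local chain makes a costly move with probability at most $e^{-\Gamma/2}$. If there are two disjoint traps, then $T_{\rm mix}\ge e^{\Gamma/4}$.*

*Proof.* See Supplement A.2.

### 2.3 Models with two scales

Let $F$ be an undirected graph of maximum degree at most $D$. Split its non-isolated nodes into a *core* and a *fringe*, with no edge inside the fringe. Give weight $\theta=1/(20D)$ to edges inside the core, and weight $\varepsilon\in(0,\theta]$ to the other edges. Let $A$ be the weighted adjacency matrix and take $\Sigma=(I-A)^{-1}$. The following bounds come from the walk-sum expansion [9].

**Lemma 3.** *The eigenvalues of $\Sigma$ lie in $[20/21,20/19]$. Let $i,j\notin S$ be distinct.*

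*(i) If $S$ separates $i$ from $j$ in $F$, then $\rho_{ij|S}=0$. Otherwise $\rho_{ij|S}$ is at least half the product of the weights along any path from $i$ to $j$ that avoids $S$. The same lower bound holds for the coefficient of $i$ in the regression of $j$ on $S+i$.*

*(ii) If $i$ is in the fringe, then $\rho_{ij|S}\le2\varepsilon$. If $j$ is too, then $\rho_{ij|S}\le2D\varepsilon^2$.*

*Proof.* See Supplement A.3.

In a DAG without v-structures, d-separation coincides with separation in the skeleton. By (i), the distribution is therefore faithful to every acyclic orientation of $F$ without v-structures.

## 3 The out-degree threshold for sparse DAG selection

Let $\sigma$ be an ordering of $G^*$. The canonical move of [14] at a node with an incorrect parent set is as follows. If no true parent is missing, it deletes a false parent. Otherwise it inserts a missing true parent, and swaps out a false one if the in-degree cap requires this. Their pigeonhole argument needs only the out-degrees of $G^*$, and we record it in that form.

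**Proposition 1.** *Suppose $G^*$ has in-degrees at most $d_{\rm in}$ and out-degrees at most $\Delta$. If $d_{\rm out}>\Delta d_{\rm in}$, then every $G\ne G^*$ in $\mathcal G_p^\sigma(d_{\rm in},d_{\rm out})$ has a canonical move that obeys the caps.*

*Proof.* See Supplement B.1.

This is the only use of the out-degree condition in [14, Theorem 7], so that theorem holds for $d_{\rm out}>\Delta d_{\rm in}$. It fails below $\Delta d_{\rm in}$.

**Theorem 1.** *Let $\Delta,d_{\rm in}\ge2$, $\Delta\le d_{\rm out}<\Delta d_{\rm in}$ and $p\ge d^7$. There exist a DAG $G^*$ consisting of a complete $\Delta$-ary tree and isolated nodes, an ordering $\sigma$ of $G^*$, and a faithful Gaussian distribution with covariance eigenvalues in $[20/21,20/19]$, for which the following holds. If $n\ge d^{C}(\log p+\tau)$, then with probability at least $1-2/p$, every local chain on $\mathcal G_p^\sigma(d_{\rm in},d_{\rm out})$ satisfies*
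$$T_{\rm mix}\ge\exp(n/d^{C}).$$
*The constant $C$ depends only on $\alpha$.*

*Proof.* See Supplement B.2.

**Remark 1.** Suppose the sample size and prior also satisfy (A2) and (A3) of [14], with their constant $t>3$. The model then satisfies (A1), (A4.1) and (A5.1), as we check in the proof. The posterior therefore concentrates on $G^*$ [14, Corollary 3]. On the same data, the random walk sampler mixes rapidly once $d_{\rm out}$ is raised to $\Delta d_{\rm in}+1$.

## 4 Slow mixing of RW-GES on trees

### 4.1 Fitted regions

Suppose one connected component $T$ of $G^*$ is a rooted tree, with edges directed away from the root and arbitrary nonzero weights. The other components are arbitrary. A set $S\subseteq T$ is said to *miss* a pair $i,j\in T$ if it is disjoint from the tree path between them. Define
$$\lambda_T=\min\{|\rho_{ij|S}|: i\ne j\in T,\ S\subseteq T\text{ misses }i,j\}.$$
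This number depends only on the distribution of $X_T$, and it is positive. Indeed, by the cofactor formula, the conditional covariance of $i$ and $j$ is, up to sign, the product of the precision entries along their path times a ratio of principal minors. In this section we take $\lambda=\lambda_T$.

For a nonempty connected set $R\subseteq T$, let $\partial R$ be the set of its tree neighbors outside $R$.

**Definition 1.** A DAG $G$ *fits* $R$ if some $r\in R$ has $\partial R\subseteq\mathrm{Pa}_r(G)$ and $G$ fits every component of $R-r$. We call $r$ the *top* of $R$.

Every component $R'$ of $R-r$ satisfies $r\in\partial R'\subseteq\partial R+r$. By induction, $r$ is an ancestor of all other nodes of $R$, so the recursion is unique. Each $w\in R$ is the top of exactly one set $R_w$ in the recursion. We call these sets *regions*, and we call the edges from $\partial R_w$ to $w$ *required*.

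The recursion is an elimination tree [8]. Part (ii) below uses the usual rotation of such trees; see [1] for rotations under a bound on boundary sizes.

**Lemma 4.** *Suppose $G$ has maximum degree at most $d$ and fits $R$.*

*(i) Every move that removes a required edge is costly. Every other move preserves the fit.*

*(ii) Reversing a covered edge preserves the fit, provided that the edge does not go from $\partial R$ to the top of $R$.*

*Proof.* See Supplement C.1.

### 4.2 Lower bounds

Define the *comb* $Q(d_{\rm in},d_{\rm out})$ as follows. Its spine is a path with $d_{\rm in}-2$ nodes. The first spine node carries two teeth and every other spine node carries one, where a tooth is a pendant path with two nodes. The last spine node also carries a handle, which is a pendant path with $d_{\rm out}$ nodes. The comb has maximum degree three, $d_{\rm in}$ leaves, and $d_{\rm out}+3d_{\rm in}-4$ nodes.

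**Theorem 2.** *Let $T$ be as in Section 4.1, with maximum degree $D$. Assume one of the following.*

*(i) The space is $\mathcal C_p(d_{\rm in},d_{\rm out})$, with $d_{\rm in}\ge5$ and $d_{\rm out}\ge Dd_{\rm in}$. The skeleton of $T$ contains a subdivision of $Q(d_{\rm in},d_{\rm out})$.*

*(ii) The space is $\mathcal C_p(d)$, with $d\ge3$. The skeleton of $T$ consists of two complete binary trees of height $h$ whose roots are joined by an edge, and $2^h\ge2d(1+\log_2d)$.*

*If $n\lambda_T^2\ge C_0(d\log p+\tau)$, then with probability at least $1-2/p$, every local chain satisfies*
$$T_{\rm mix}\ge\exp(\alpha n\lambda_T^2/32).$$

*Proof.* See Supplements C.2 and C.3.

**Remark 2.** Fix $d_{\rm in}\ge5$ and $d_{\rm out}>3d_{\rm in}$. Let $G^*$ be the comb together with isolated nodes, and use the weights of Section 2.3 with an empty fringe. Assume (A2) and (A3), with $c_2$ fixed. Then (A1) holds, and so does the strong beta-min condition (A5.2) for large $n$, because the nonzero regression coefficients take finitely many values. The remaining hypotheses of [14, Theorem 6] hold with $G^*$ in place of its minimal I-maps. Hence $d^*$ cannot be replaced by the true degree, however large the fixed caps are.

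In this example every minimal I-map obeys the in-degree cap. Each of its parent sets is the boundary of a connected set, and distinct boundary nodes lead to distinct leaves. For $d_{\rm in}=5$, the out-degree cap is only ten less than $|T|-1$. In (ii), the smallest example has $d$ of order $|T|/\log|T|$.

**Remark 3.** The comb occurs in every tree with enough branching. Let $T^-$ be $T$ with its leaves removed, and suppose $T^-$ has at least $D^d$ leaves. Start at one of them and always enter a branch with the most leaves. The resulting path passes through at least $d$ branching nodes of $T^-$. Their side neighbors in $T^-$ extend to teeth in $T$, which gives the subdivision required in (i).

## 5 RW-GES started from the null model

The preceding bounds concern the worst initial state. Under a single cap, RW-GES can also enter a trap from the empty graph with high probability.

**Theorem 3.** *For every $\eta\in(0,1)$ and $a>0$, there are constants $D,c>0$, depending only on $\eta,a,\alpha$, such that the following holds for all large $p$ and all $n\ge p^a$.*

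*There is a faithful Gaussian DAG model with maximum degree at most $D$ and covariance eigenvalues in $[20/21,20/19]$. It has a set $E$ of at least $p^c$ edges, comprising at least a fraction $1-\eta$ of all true edges. Each edge of $E$ has partial correlation at least $c$ given any set of other nodes.*

*Let $D\le d\le c\log p$ and $10^4d\log p\le\tau\le n^{1/4}$. With probability at least $1-2/p$ over the data:*

*(i) The posterior on $\mathcal C_p(d)$ gives probability at least $1-e^{-cn}$ to classes whose skeleton contains all of $E$.*

*(ii) Start RW-GES on $\mathcal C_p(d)$ from the empty graph. With probability at least $1-p^{-c}$, the union of the skeletons visited in its first $\exp(n^{1/4})$ steps contains at most a fraction $p^{-c}$ of $E$.*

*Proof.* See Supplement D.

Each core node of the model has many false partners that improve the score and only boundedly many true ones. Its slots therefore fill with false edges, much as in the random graph process with bounded degrees [11]. Swaps can reopen slots, but the fringe refills them quickly. The main work is to show that the false edges at core nodes do not become removable in any member of any visited class.

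**Remark 4.** The true regression coefficients in this model are at least $n^{-1/4}/2$, so the ordinary beta-min condition holds. We do not claim the strong beta-min condition here. The theorem concerns the uniform proposal of [14, Section 3.3], combined with the single cap of their Supplement H.1.

## 6 Discussion

A degree cap can contain the true DAG with ample room and still prevent a local sampler from finding it. For a known ordering, Proposition 1 and Theorem 1 leave only $d_{\rm out}=\Delta d_{\rm in}$ undecided.

For equivalence classes, Theorem 2 rules out conditions based on the true degree alone. It does not show that the product $d^*d_{\rm in}$ is necessary. Its first part also uses parent sets that reach the in-degree cap, so it says nothing about trees with fewer than $d_{\rm in}$ leaves. Theorem 3 is proved for a single cap, and we do not know whether it has an analogue for RW-GES when $d_{\rm out}$ is much larger than $d_{\rm in}$.

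All our traps use the fact that a swap cannot take a slot from a saturated new parent. Moves that also remove an edge at that parent are not covered by the lower bounds, and they are a natural extension of the neighborhood to study.

# Supplementary material

## A Proofs for Section 2

### A.1 Proof of Lemma 1

Choose $C_0$ so that (2) implies $\xi\le\lambda/12$, $\tau\le\Gamma$ and $e^{\Gamma/2}\ge Mp^2$.

The singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ [5, Theorem II.13]. Apply this to the whitened data on each set $U$ of $k=d+2$ variables, with $s^2=2(d+3)\log p$. Then $\sqrt k+s\le\xi\sqrt n/6$. By a union bound, with probability at least $1-2/p$ the sample covariance satisfies
$$(1-\xi/2)\Sigma_{UU}\preceq\hat\Sigma_{UU}\preceq(1+\xi/2)\Sigma_{UU}\qquad\text{for all }|U|\le d+2.$$

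Schur complements are monotone and homogeneous, so the same inequalities hold for partial covariance matrices. This gives the claim about residual sums of squares. Now scale the partial covariance of $(i,j)$ given $S$ to have unit diagonal. Its sample version $\hat C$ satisfies $|\hat C_{12}-\rho_{ij|S}|\le\xi/2$, and its diagonal entries are within $\xi/2$ of one. Since $\hat C_{12}=\hat\rho_{ij|S}(\hat C_{11}\hat C_{22})^{1/2}$, part (i) follows.

For (ii), put $r=|\rho_{ij|S}|\ge\lambda$. The two sample correlations have absolute values at least $11r/12$ and at most $7r/12$. Their squares differ by at least $r^2/2$. The derivative of $-\log(1-x)$ is at least one, so the values of $f$ differ by at least $\alpha n\lambda^2/4\ge\tau+\Gamma$. Comparison with zero gives the first assertion in the same way.

For (iii), $|\hat\rho_{ij|S}|\le2\xi$ gives $f\le8n\xi^2\le5000\,d\log p$. ∎

### A.2 Proof of Lemma 2

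Reversibility gives $P(x,y)\le\pi(y)/\pi(x)$. The costly moves from a state thus have total probability at most $Mp^2e^{-\Gamma}\le e^{-\Gamma/2}$.

One of two disjoint traps has posterior mass at most $1/2$. Started there, the chain is at total variation distance at least $1/2-te^{-\Gamma/2}$ from the posterior after $t$ steps. Hence $T_{\rm mix}\ge e^{\Gamma/2}/4\ge e^{\Gamma/4}$. ∎

### A.3 Proof of Lemma 3

The row sums of $A$ are at most $1/20$, which gives the eigenvalue bounds. Let $U$ be the complement of $S$. The conditional covariance of $X_U$ is
$$g=(I-A_{UU})^{-1}=\sum_{r\ge0}A_{UU}^r.$$
This matrix is symmetric and entrywise nonnegative. Its diagonal entries are at least one and its row sums are at most two. The entry $g_{ij}$ is the total weight of the walks from $i$ to $j$ that avoid $S$. Since $\rho_{ij|S}=g_{ij}/\sqrt{g_{ii}g_{jj}}$ and the regression coefficient is $g_{ij}/g_{ii}$, part (i) follows.

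If $i$ is in the fringe, then $g_{ij}=\varepsilon\sum_{k\in U,\,k\sim i}g_{kj}\le2\varepsilon$. If $j$ is also in the fringe, each term $g_{kj}$ is at most $2\varepsilon$ by the same bound. This proves (ii). ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 1

Suppose no canonical move obeys the caps. Deletions always do, so each node either has exactly its true parents or lacks one of them. Let $U\neq\emptyset$ be the set of nodes of the second kind.

For $u\in U$, the canonical move inserts a missing true edge $a(u)\to u$, and $a(u)$ must already have $d_{\rm out}$ children. Let $J=\{a(u):u\in U\}$. Then $|U|\le\Delta|J|$. At most $d_{\rm in}|U|$ edges of $G$ go from $J$ into $U$. The other edges of $G$ with tail in $J$ are true edges, and there are at most $\Delta|J|-|U|$ of them. Hence
$$d_{\rm out}|J|\le\Delta|J|+(d_{\rm in}-1)|U|\le\Delta d_{\rm in}|J|,$$
a contradiction. ∎

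### B.2 Proof of Theorem 1

**The model.** Let $h$ be the least integer with $\Delta^{h-2}\ge3(d_{\rm in}d_{\rm out})^2$. The complete $\Delta$-ary tree of height $h$ has fewer than $2\Delta^h\le d^7$ nodes. Let $\sigma$ list them by increasing level, followed by the isolated nodes. Apply Section 2.3 with the leaves as the fringe, and with
$$D=\Delta+1,\qquad\varepsilon=\frac{\theta^{2h}}{8D},\qquad\lambda=\frac{\varepsilon\theta^{2h}}2=4D\varepsilon^2.$$
Since $1/\theta\le\Delta^6$, the number $1/\lambda$ is at most a fixed power of $d$. For large $C$, condition (2) holds and $\Gamma/4\ge n/d^C$. It remains to find two disjoint traps.

**A DAG that saturates every internal node.** Index the children of the root by $r\in\mathbb Z_\Delta$. For $t\ge1$, let $V_{t,r}$ be the $\Delta^{t-1}$ nodes of level $t$ in the subtree of child $r$. Call a level $t<h$ *wide* if $\Delta^{t-1}\ge d_{\rm in}d_{\rm out}$. Level $h-1$ is wide.

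For each wide level, split $V_{t,r}$ into $\lceil\Delta^{t-1}/d_{\rm in}\rceil$ groups of size at most $d_{\rm in}$. Assign to each group its own $d_{\rm out}$ nodes of $V_{t+1,r+1}$, and make the group their parent set. This is possible because $d_{\rm out}\le\Delta d_{\rm in}-1$ gives
$$\Big(\frac{\Delta^{t-1}}{d_{\rm in}}+1\Big)d_{\rm out}\le\Delta^t-\Big(\frac{\Delta^{t-1}}{d_{\rm in}}-d_{\rm out}\Big)\le\Delta^t.$$

Taking $t=h-1$ shows that at least $2\Delta d_{\rm in}d_{\rm out}^2$ leaves are unused. The internal levels that are not wide contain fewer than $2\Delta d_{\rm in}d_{\rm out}$ nodes. Give each of these nodes its own $d_{\rm out}$ unused leaves as children.

The resulting DAG $G_0$ lies in the space and contains no true edge. Every internal node has exactly $d_{\rm out}$ children in it.

**The first trap.** Consider the states that contain $G_0$. In such a state, every other edge has a leaf or an isolated node as its tail. To leave this set, a move must remove an edge $u\to j$ of $G_0$. Let $S$ be the current parent set of $j$.

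The tree path from $u$ to $j$ avoids $S-u$. Indeed, leaves and isolated nodes are not interior to any path. Any other node of $S-u$ belongs to the same set $V_{t,r}$ as $u$, while $j$ lies in another branch of the root. Lemma 3 therefore gives $\rho_{uj|S-u}\ge\lambda$, and the deletion is costly.

In a swap, the new parent $z$ cannot be internal, since all internal nodes are saturated. If $z$ is isolated, then $\rho_{zj|S-u}=0$. If $z$ is a leaf, the ordering forces $j$ to be a leaf, so $\rho_{zj|S-u}\le2D\varepsilon^2=\lambda/2$. By (1), the swap is costly.

**The second trap.** Consider the states that contain $G^*$. Suppose a move changes the parent set of $j$ from $S$ to $S'$ and removes its true parent $u$. Then $\rho_{uj|S'}\ge\varepsilon/2\ge\lambda$, while $\rho_{zj|S}=0$ for any new parent $z$. By (1), the move is costly. The two traps are disjoint because $G_0$ saturates the root with false edges. Lemma 2 completes the proof. ∎

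For Remark 1, the eigenvalue bounds allow $\overline\nu/\underline\nu\le1.2$ in (A1). The constant $\nu_0$ in (A4.1) is then less than one, so $d_{\rm in}\ge2$ suffices. All true coefficients are at least $\lambda$, so (A5.1) follows from the bound on $n$ when $C$ is large.

## C Proofs for Section 4

Since $X_T$ is independent of the other variables, conditioning on nodes outside $T$ does not affect partial correlations within $T$. Partial correlations between $T$ and its complement vanish.

### C.1 Proof of Lemma 4

(i) Suppose a move changes the parent set of $w$ from $S$ to $S'$ and removes $u\in\partial R_w$. The nodes of $R_w-w$ are descendants of $w$ both before and after the move. Thus $S$ and $S'$ are disjoint from $R_w$.

The path from $u$ to $w$ has its interior in $R_w$, so $|\rho_{uw|S'}|\ge\lambda_T$. A new parent $z$ is separated from $w$ by $\partial R_w\subseteq S$, so $\rho_{zw|S}=0$. The move is costly by (1) and Lemma 1. If no required edge is removed, the same recursion still witnesses the fit.

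(ii) We need only consider a covered edge $u\to w$ that is required, with $w$ not the top of $R$. Then $R_w$ is a component of $R_q-q$ for some $q$, and $q\in\mathrm{Pa}_w$. If $u\ne q$, then $u\in\partial R_q\subseteq\mathrm{Pa}_q$, while $q\in\mathrm{Pa}_u$ because the edge is covered. This is a cycle, so $u=q$.

After the reversal, the parents of $w$ include $\partial R_q$, and those of $q$ include $\partial R_q+w$. Every component of $R_q\setminus\{q,w\}$ was a region and is still fitted. Hence the component of $R_q-w$ that contains $q$ is fitted with top $q$, and $R_q$ is fitted with top $w$. No parent set outside $R_q$ has changed, so $R$ is fitted. ∎

Since $\partial T=\emptyset$, Lemma 4 shows that the classes whose members fit $T$ form a trap $\mathcal T^*$ in either space. It is nonempty because it contains the class of the DAG whose only edges are those of $T$. In each case of Theorem 2 we construct a second trap disjoint from $\mathcal T^*$.

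### C.2 Proof of Theorem 2(i)

**Step 1: nested sets.** Fix a subdivided comb in $T$. Let $c_1,c_2,c_3$ be its first three branching nodes. Let $b_1,\dots,b_4$ be the first nodes of their teeth, with $b_1,b_2$ adjacent to $c_1$, $b_3$ adjacent to $c_2$, and $b_4$ adjacent to $c_3$.

Place a marker on the first node of every tooth and on the first node of the handle. There are $d_{\rm in}$ markers. Perform $k=d_{\rm out}-2$ advances, each of which moves one marker one step away from the spine. First advance each of the $d_{\rm in}-5$ tooth markers other than $b_1,\dots,b_4$ once. Use all remaining advances on the handle.

After $i$ advances, delete the marked nodes from $T$ and let $W_i$ be the component containing the spine. Its boundary is the set of marked nodes. If the next advance goes from $x_i$ to $y_i$, then
$$W_i+x_i\subseteq W_{i+1},\qquad\partial W_{i+1}=\partial W_i-x_i+y_i.$$

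Let $\mathcal F$ be the set of DAGs with in-degrees at most $d_{\rm in}$ that fit all of $W_0,\dots,W_k$. In such a DAG, the top $r_i$ of $W_i$ has parent set exactly $\partial W_i$. Define
$$\mathcal T=\{\mathcal E\in\mathcal C_p(d_{\rm in},d_{\rm out}):\mathcal E\subseteq\mathcal F\}.$$

**Step 2: a criterion for a whole class to lie in $\mathcal F$.** Let $G\in\mathcal F$ and $i<k$. We claim that no edge $u\to r_i$ is covered. Otherwise $\mathrm{Pa}_u=\partial W_i-u$, and there are two cases.

- If $u\ne x_i$, then $x_i\to u\to r_{i+1}$. But $r_{i+1}$ equals $x_i$ or is an ancestor of it, which gives a cycle.
- If $u=x_i$, then $\mathrm{Pa}_{x_i}=\partial W_{i+1}-y_i$. But the top of $W_{i+1}$ has $y_i$ as a parent, and every other node of $W_{i+1}$ has a parent in $W_{i+1}$.

Both cases are impossible. Applying Lemma 4(ii) along a sequence of covered reversals, we conclude that the class of $G$ lies in $\mathcal F$ unless one of its members has
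$$\mathrm{Pa}_u=\partial W_k-u\quad\text{for some }u\in\partial W_k.\tag{3}$$

**Step 3: $\mathcal T$ is nonempty.** We build a DAG that has only required edges. For each $i<k$, take $x_i$ as the top of $W_{i+1}$. The components of $W_{i+1}-x_i$ are $W_i$ and some subtrees with boundary $\{x_i\}$. Direct the tree edges of those subtrees, and the edges joining them to $x_i$, away from $x_i$.

To fit $W_0$, arrange its boundary in a queue that begins $b_3,b_1,b_4$. In a region with queue $(u_1,\dots,u_s)$, choose as top the unique neighbor $r$ of $u_1$ in that region. Each resulting component has its boundary in $\{u_2,\dots,u_s,r\}$, and we give it the induced order.

Queues never grow, so all in-degrees are at most $d_{\rm in}$. Each $u_j$ with $j\ge2$ borders at most one of the components, and it moves forward in that component's queue. A boundary node of a region therefore has at most $d_{\rm in}$ children in the region. We can now bound all out-degrees.

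- A node of $W_0$ has at most $Dd_{\rm in}$ children. A node in one of the pendant subtrees has at most $D$.
- A node $x_i$ has at most $d_{\rm in}$ children in $W_0$, at most $d_{\rm in}$ among $x_0,\dots,x_{i-1}$, and at most $D$ others. The total is at most $Dd_{\rm in}$, since $D\ge3$ and $d_{\rm in}\ge5$.
- The top of $W_0$ is $c_2$, and $c_1,c_3$ are the tops of their components of $W_0-c_2$. Each of $b_1,\dots,b_4$ thus has at most $k+2=d_{\rm out}$ children.
- The other nodes of $\partial W_k$ are not in $\partial W_0$, so they have at most $k$ children.

This DAG belongs to $\mathcal F$ and obeys both caps. It has no edge inside $\partial W_k$, so no equivalent DAG satisfies (3). Its class belongs to $\mathcal T$.

**Step 4: three nodes are always saturated.** Let $\mathcal E\in\mathcal T$, and take a member that obeys the out-degree cap. The nodes $r_1,\dots,r_k$ are distinct because their parent sets differ. None lies in $W_0$, since each is equal to or an ancestor of $x_0$, which is an ancestor of all of $W_0$. They are all children of each of $b_1,\dots,b_4$. Each $b_j$ therefore has at most two children in $W_0$.

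In the fit of $W_0$, every region containing the spine neighbor of $b_j$ contributes a child of $b_j$. So each of $c_1,c_2,c_3$ lies in at most two regions.

The top of $W_0$ must then be $c_2$. Otherwise, after the top is removed, $c_2$ shares a component with $c_1$ or $c_3$, and one of those two nodes lies in a third region. Consequently $c_1$ and $c_3$ each lie in exactly two regions. Each node of
$$Z=\{b_1,b_2,b_4\}$$
has $d_{\rm out}$ children in $W_k$ and none outside it.

It follows that $Z$ is an independent set in the skeleton of $\mathcal E$. Moreover, in no member of $\mathcal E$ does a node of $\partial W_k$ have two parents in $Z$. Two such parents would form a v-structure, which would also be present in the member just considered.

**Step 5: $\mathcal T$ is a trap.** Suppose a move that is not costly takes $G\in\mathcal E\in\mathcal T$ to a DAG $G'$ whose class is in the space. The maximum in-degree is constant on that class, so Lemma 4(i) gives $G'\in\mathcal F$.

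Suppose a DAG equivalent to $G'$ satisfies (3) at $u$. If $u\in Z$, there are two edges inside $Z$, although the move inserted at most one edge. If $u\notin Z$, choose distinct $b,b'\in Z$ such that no edge was inserted inside $\{b,b',u\}$. This is possible because $|Z|=3$. Then $b\to u\leftarrow b'$ is a v-structure of $G'$, and hence of $G$. This contradicts Step 4. By Step 2, the class of $G'$ lies in $\mathcal T$.

**Step 6: the traps are disjoint.** In a member of a class in $\mathcal T$, the nodes $b_1,b_2$ are nonadjacent and both are ancestors of $c_1$. Suppose this DAG also fits $T$.

The smallest region containing the connected set $\{b_1,c_1,b_2\}$ has one of these three nodes as its top. It cannot be $c_1$, so by symmetry assume it is $b_1$. The smallest region containing $\{c_1,b_2\}$ then has top $b_2$ and has $b_1$ on its boundary. Thus $b_1\to b_2$ is an edge, a contradiction. Lemma 2 completes the proof. ∎

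### C.3 Proof of Theorem 2(ii)

We construct a $d$-regular graph $H$ on the nodes of $T$ with two properties:

- $H$ contains no tree edge.
- For every edge $uj$ of $H$, the tree path from $u$ to $j$ contains no other $H$-neighbor of $j$.

Call the two binary trees *halves*. Treat each level $t<h$ as follows, always using leaves that have not been used before.

- If $2^t\ge d$, join the two halves of level $t$ by a $d$-regular bipartite graph.
- If $t=0$, form a clique from each root and $d$ leaves of the opposite half.
- If $t\ge1$ and $2^t<d$, treat each half in turn. Split its level $t$ into two equal parts. Join each part completely to its own set of $d$ leaves in the opposite half. Then join these two sets of leaves by a $(d-2^{t-1})$-regular bipartite graph.

This uses the same number of leaves in each half, and at most $d+2d\log_2d$ of them. At least $d$ leaves remain in each half. Join the two remaining sets by a $d$-regular bipartite graph.

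The graph $H$ is $d$-regular and has no tree edge. For the second property, note that leaves are never interior to a path. The non-leaf $H$-neighbors of a node $j$, if there are any, lie on a single level of the opposite half. In that case all its other $H$-neighbors are leaves of its own half. The property follows.

Consider the classes whose skeleton contains $H$. Every node of $T$ is saturated in such a class. A move that leaves this set removes an edge $u\to j$ of $H$ from a parent set $S$, and the second property gives $|\rho_{uj|S-u}|\ge\lambda_T$. A new parent must lie outside $T$, so it has zero partial correlation with $j$. The move is costly, and the set is a trap.

A DAG that fits $T$ has every tree edge in its skeleton. Indeed, of two tree neighbors, the one removed earlier in the recursion borders the region of the other. Hence this trap is disjoint from $\mathcal T^*$, and Lemma 2 applies. ∎

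## D Proofs for Section 5

### D.1 The model

Fix an integer $q\ge8/\eta$. Replace each node of a complete binary tree of height $h$ by a *bag* of $5q$ nodes. Join two nodes if they lie in the same bag or in adjacent bags. These $N=5q(2^{h+1}-1)$ nodes form the core, and $E$ is the set of edges among them.

Split each bag into *blocks* of five nodes. For each block, add fifteen fringe nodes, each adjacent to exactly that block. All other nodes are isolated. There are $3N$ fringe nodes and $15N$ edges at the fringe, while $|E|\ge2qN$. Thus $E$ contains at least a fraction $1-\eta$ of the edges. The maximum degree is at most $D=20q+14$.

Order the bags by depth and put the fringe last. The resulting DAG $G^*$ has no v-structures. Use the distribution of Section 2.3, with
$$\varepsilon=n^{-1/4},\qquad\mu=\theta^{2h}/2,\qquad\lambda=\varepsilon\mu,$$
where $h$ is the largest integer such that $\mu^2\ge p^{-\min(a,1)/6}$. Every edge of $E$ has partial correlation at least $\theta/2$ given any set.

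For large $p$ and some constant $c'>0$, we have
$$N\ge p^{c'},\qquad 4N\le\min(n,p)^{1/100},\qquad n\lambda^2\ge n^{1/3},\qquad4D\varepsilon\le\mu.$$
Since $d\log p\le\tau\le n^{1/4}$, condition (2) holds. We take $c$ small enough that $d\le c\log p$ implies $M\le N^{1/50}$, and we decrease $c$ further as needed.

Call a pair of nodes *weak* if it contains an isolated node or consists of two fringe nodes. By Lemma 3, every partial correlation of a weak pair is at most $2D\varepsilon^2\le\min(\lambda/2,\xi)$. Lemma 1(iii) gives:

**(P1)** Adding a weak edge lowers the score by at least $\tau/2$.

Call a state *clean* if, in every member DAG, no parent set contains an entire block. A conditioning set that contains no entire block leaves a node available in every block. Given such a set, Lemma 3 shows that two core nodes have partial correlation at least $\mu$. A core node and a fringe node have partial correlation between $\lambda$ and $2\varepsilon\le\mu/2$. At a clean state, Lemma 1(ii) therefore gives:

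**(P2)** Adding a non-weak edge raises the score by at least $\Gamma$.

**(P3)** It is costly to delete a non-weak edge, to swap it for a weak edge, or to swap a core–core edge for a core–fringe edge.

### D.2 Proof of Theorem 3(i)

Let $m=4N$. First consider a DAG $G$ of maximum degree at most $d$ that has no edge at an isolated node and whose skeleton lacks some $ij\in E$. Take a topological ordering of $G$, and say that $i$ precedes $j$.

The variance of each node given its parents is at least its variance given all its predecessors. At $j$, the logarithms differ by at least $\theta^2/4$, since $\rho_{ij|\mathrm{Pa}_j}\ge\theta/2$. Hence
$$\sum_k\log\mathrm{Var}(X_k\mid X_{\mathrm{Pa}_k(G)})\ge\log\det\Sigma+\theta^2/4.$$
For $G^*$ the sum equals $\log\det\Sigma$. The terms for isolated nodes cancel in the score difference, so Lemma 1(i) gives, for large $p$,
$$\psi(G)-\psi(G^*)\le-\frac{\alpha n+\kappa}2\Big(\frac{\theta^2}4-4m\xi\Big)+\tau Dm\le-\frac{\alpha n\theta^2}{10}.$$

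There are at most $3^{m^2}$ such DAGs. By (P1), each further edge at an isolated node costs at least $\tau/2$. Since the class of $G^*$ is in the space, the classes that lack an edge of $E$ have posterior mass at most
$$3^{m^2}(1+2e^{-\tau/2})^{p^2}e^{-\alpha n\theta^2/10}\le e^{-cn}.\qquad∎$$

### D.3 A counting lemma

**Lemma D1.** *Let $\zeta$ be a stopping time, and let $A_t,B_t$ be events determined by time $t$. Suppose that $\mathbb P(A_t\mid\mathcal H_{t-1})\le r\,\mathbb P(B_t\mid\mathcal H_{t-1})$ on $\{t\le\zeta\}$, where $\mathcal H_{t-1}$ is the history. Suppose also that at most $b$ of the events $B_t$ with $t\le\zeta$ can occur. Then $Y=\#\{t\le\zeta:A_t\text{ occurs}\}$ satisfies*
$$\mathbb E\binom Ys\le(rb)^s\qquad(s\ge1).$$
*In particular $\mathbb P(Y\ge s)\le(rb)^s$. If $rb\ge1$, then $\mathbb P(Y\ge y)\le2e^{-y/(3rb)}$.*

*Proof.* Given the history at any time, the expected number of later events $A_t$ with $t\le\zeta$ is at most $rb$. Write $\binom Ys$ as a sum over $t_1<\dots<t_s$ and sum out the last index repeatedly. This gives the first bound. The binomial theorem then gives $\mathbb E(1+1/(2rb))^Y\le2$, and Markov's inequality gives the last bound. ∎

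### D.4 Proof of Theorem 3(ii)

**Step 1: the possible moves.** Call the following moves *regular*. Each type is determined by the change in the skeleton.

- An *addition* inserts a non-weak edge and removes nothing.
- A *core swap* exchanges two non-weak edges, and its new parent is a core node.
- A *fringe swap* replaces one fringe parent of a core node by another fringe node.

By (P3), every move from a clean state without weak edges is regular, is costly, or adds a weak edge.

A core node is *open* if its degree is less than $d$. A *fill from $k$* is an addition or core swap that raises the degree of the core node $k$. Its *partner* is the other endpoint of the inserted edge. Only an open node can make a fill.

Put $K=d+6d^2M\log N$. Let $\zeta$ be the first time at which one of the following holds:

(a) no core node is open;

(b) the state is not clean;

(c) an irregular move has been made;

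(d) some core node has made more than $K$ fills.

Each step $t\le\zeta$ starts from a clean state that has an open node and no weak edge. Regular moves never lower the total degree of the core, and additions raise it. So at most $dN$ additions occur by time $\zeta$, and at most $K+1$ of them involve any given core node.

**Step 2: open nodes are filled quickly.** Consider a step $t\le\zeta$. Let $\omega\ge1/(Mp^2)$ be the probability with which each neighbor is proposed.

Every edge at the fringe ends in the core, so at most $N$ of the $3N$ fringe nodes have degree $d$. For each open node $k$, there are thus at least $N$ fringe nodes that have degree less than $d$ and are not adjacent to $k$. Each can be joined to $k$ in the direction of a topological ordering of a fixed member DAG. By (P2) and $e^\Gamma\ge Mp^2$, this proposal is accepted with probability one. Distinct pairs give distinct skeletons.

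For a set $J$ of core nodes, let $B_t(J)$ be the event that step $t$ is an addition between $J$ and the fringe. We have shown that
$$\mathbb P(B_t(J)\mid\mathcal H_{t-1})\ge N\omega\cdot\#\{\text{open nodes in }J\}.$$
In contrast, any specified pair is inserted with probability at most $M\omega$.

**Step 3: counting rare events.** Let $k$ be a core node, $j$ a non-isolated node and $\beta$ a block. Lemma D1 applies with $B_t=B_t(J)$ and the following choices. In the first row, the inserted edge joins an open node to one of the at most $d$ neighbors of $k$.

| Event $A_t$ | $J$ | $r$ | $b$ |
|---|---|---|---|
| A core swap lowers the degree of $k$ | core | $dM/N$ | $dN$ |
| A fill inserts an edge of $E$ | core | $DM/N$ | $dN$ |
| Any step | core | $Mp^2/N$ | $dN$ |
| A fill from $\beta$ has partner $j$ | $\beta$ | $M/N$ | $5(K+1)$ |
| A fill from $k$ has its partner in $\beta$ | $\{k\}$ | $5M/N$ | $K+1$ |
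| A fill from $\beta$ has its partner in $\beta$ | $\beta$ | $4M/N$ | $5(K+1)$ |

The number of fills from $k$ is at most $d$ plus the count in the first row. The exponential bound and a union bound show that (d) occurs with probability at most $2/N$.

By the second row, the expected number of insertions of edges of $E$ is at most $DdM\le N^{1/10}$. With probability at least $1-N^{-2/5}$, there are at most $\sqrt N$ of them.

The third row gives $\mathbb E\zeta\le dMp^2$. By Lemma 2 and (P1), the probability of (c) is at most
$$dMp^2\big(e^{-\Gamma/2}+Mp^2e^{-\tau/2}\big)\le1/N.$$

In the last three rows, $rb\le20(K+1)M/N\le N^{-9/10}$. There are at most $N^2$ choices of a block and a non-isolated node. Thus, except with probability $2N^2N^{-27/10}+N\cdot N^{-18/10}$, the following hold up to time $\zeta$:

**(F1)** There are at most two fills from any given block with any given partner. There are at most two fills from any given core node with partner in any given block.

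**(F2)** At most one edge is ever inserted inside each block.

From now on, assume all the favorable events of this step. Their joint probability is $1-O(N^{-2/5})$.

**Step 4: the state stays clean.** We prove a deterministic claim. Consider any trajectory from the empty graph that satisfies (F1) and (F2), and in which every edge at a core node was inserted by a regular move. Then its final state is clean.

Suppose instead that a block $\beta$ is contained in $\mathrm{Pa}_j$ in some member of the final class. The node $j$ is not isolated in $G^*$, since regular moves insert no weak edges. If $j$ is a core node, each of the five edges was inserted by a fill from $\beta$ with partner $j$, or by a fill from $j$ with partner in $\beta$. By (F1) there are at most four such fills, a contradiction.

So $j$ is a fringe node. By (F2), some four nodes $a_1,\dots,a_4$ of $\beta$ have been pairwise nonadjacent throughout. Number them in the order in which their current edges to $j$ were inserted. For $i=2,3,4$, the final class has the v-structure $a_1\to j\leftarrow a_i$.

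Moves do not reorient surviving edges, and equivalent DAGs have the same v-structures. Tracing the trajectory backwards, this v-structure was therefore present immediately after the edge between $a_i$ and $j$ was inserted. That insertion cannot have been a fringe swap, which would have created $j\to a_i$. It was a fill from $a_i$ with partner $j$. We obtain three fills from $\beta$ with partner $j$, contrary to (F1). This proves the claim.

In particular (b) does not occur, so the process stops because of (a). At time $\zeta$ every core node is saturated, and at most $\sqrt N$ edges of $E$ have appeared.

**Step 5: the core is frozen.** We show by induction that, until the first costly move, the state remains clean, every core node remains saturated, and no weak edge meets the core.

From such a state, no move can raise the degree of a core node. A move that changes an edge at a core node must therefore remove a non-weak edge, and its new parent, if any, is outside the core. By (P3), this move is either costly or a fringe swap.

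A fringe swap preserves all core degrees and all core–core adjacencies. Moves that change no edge at a core node do so too. No further fill occurs, so (F1) and (F2) persist, and Step 4 shows that the new state is clean. This completes the induction.

Hence no further edge of $E$ appears before the first costly move. By Lemma 2, the probability of a costly move in the first $\exp(n^{1/4})$ steps is at most $\exp(n^{1/4}-\alpha n^{1/3}/16)$. Since $|E|\ge N\ge p^{c'}$, part (ii) follows for sufficiently small $c$. ∎
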